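\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\crk}{crk}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fbar}{\overline{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Stable finiteness of factor analysis models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Drton and Xiao showed that membership in the factor analysis model with
  $m\le2$ factors is decided by the principal submatrices of size $2m+2$.
  We prove that, for every $m$, small principal submatrices determine the
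  distance to the model up to a constant factor.  If all principal
  submatrices of size $N=\lfloor(m+3)^2/4\rfloor$ can be fitted within given
  entrywise tolerances, then in every entrywise $\ell_q$ norm the whole
  matrix can be fitted with an error at most a constant times the norm of
  the tolerances.  The constant depends only on $m$, and $N$ cannot be
  lowered.  We also determine what smaller submatrices certify about a
  correlation matrix.  Size $2m+2$ yields a bound on the Frobenius distance
  that is independent of the dimension and, for $m\ge3$, optimal up to
  absolute constants.  For $2m+2\le k<N$, the largest distance compatible
  with a perfect fit of all submatrices of size $k$ is of exact order
  $m/\sqrt k$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose a covariance model is to be checked on data with more variables than
observations.  One may then measure the lack of fit in many small groups of
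variables and pool the results.  The independence test of \citet{schott} is
of this kind.  Its population version is the sum of all squared
correlations, and this sum of pairwise contributions is the squared
Frobenius distance between the correlation matrix and the set of diagonal
matrices.

Does the lack of fit in small groups also control the distance to a factor
analysis model?  It is not enough to know that small groups decide
membership in the model.  Estimated covariances never fit exactly, and small
local errors might conceal a global error that grows with the number of
variables, or that is greatly magnified near a singular point of the model.
We show that neither happens, and we find how large the groups have to be.

With $p$ observed variables and $m\ge1$ factors, the covariance matrices of
the model form the set
\[
F_{p,m}=\{\Delta+\Gamma\Gamma^\top : \Delta \text{ diagonal and positive
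  definite},\ \Gamma\in\RRR^{p\times m}\}.
\]
Its closure $\Fbar_{p,m}$ is obtained by allowing zeros on the diagonal of
$\Delta$.  \citet[Theorem~1]{dx} proved that, for $m\le2$, a covariance
matrix lies in $F_{p,m}$ as soon as its principal submatrices of size $2m+2$
lie in $F_{2m+2,m}$.  They conjectured that this size works for all $m$.
Under a genericity assumption this had been shown by \citet{dss}.

Let $\|X\|_q$ be the $\ell_q$ norm of the entries of a matrix $X$, so that
$\|X\|_2$ is the Frobenius norm.  For a symmetric $p\times p$ matrix
$\Sigma=(\sigma_{ij})$ put
\[
d_q(\Sigma)=\min\{\|\Sigma-\Omega\|_q:\Omega\in\Fbar_{p,m}\}.
\]
Let $\tau=(\tau_{ij})$ be a symmetric $p\times p$ matrix with nonnegative
entries, which we regard as tolerances.  We call $\Sigma$
\emph{$(k,\tau)$-consistent} if for every set $A$ of at most $k$ indices
there is a matrix $\Omega\in\Fbar_{|A|,m}$, indexed by $A$, such that
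$|\sigma_{ij}-\Omega_{ij}|\le\tau_{ij}$ for all $i,j\in A$.  The matrices
chosen for different sets $A$ need not agree on overlaps.  Throughout,
\[
N=\left\lfloor (m+3)^2/4\right\rfloor .
\]

\begin{theorem}
  \label{thm:main}
  For every $m$ there is a constant $C_m$ such that, for all $p$ and all
  $\tau$, every $(N,\tau)$-consistent symmetric $p\times p$ matrix $\Sigma$
  satisfies
  \[
  d_q(\Sigma)\le C_m\|\tau\|_q \qquad\text{for all } 1\le q\le\infty .
  \]
  No such constant exists if $N$ is replaced by $N-1$.  If $N$ is replaced
  by $(6m+1)(m+1)$, one can take $C_m=(3m+3)^9$.
\end{theorem}

The absolute errors of any global fit are valid tolerances.  Hence the least
$\|\tau\|_q$ for which $\Sigma$ is $(N,\tau)$-consistent lies between
$d_q(\Sigma)/C_m$ and $d_q(\Sigma)$.  For $p\ge N$ we may also choose a best
fit for each principal submatrix $\Sigma_{A,A}$ of size $N$ and let
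$\tau_{ij}$ be the largest error that these fits make in position $(i,j)$.
This gives
\begin{equation}
  \label{eq:pooled}
  d_\infty(\Sigma)\le C_m\max_{|A|=N}d_\infty(\Sigma_{A,A})
  \qquad\text{and}\qquad
  d_2(\Sigma)^2\le C_m^2\sum_{|A|=N}d_2(\Sigma_{A,A})^2 .
\end{equation}

Exact finiteness is the special case $\tau=0$.  Indeed, if all principal
submatrices of $\Sigma$ of size $N$ lie in $F_{N,m}$, then so do those of
$\Sigma-\delta\,\Id$ for a small $\delta>0$.  Thus
$\Sigma-\delta\,\Id\in\Fbar_{p,m}$, and $\Sigma\in F_{p,m}$.  For $m\le2$ we
have $N=2m+2$ and recover the theorem of Drton and Xiao.

For $m\ge3$ we have $N>2m+2$, and the conjectured size does not decide
membership.  Nevertheless, it controls the distance to the model up to an
additive term that does not depend on $p$.  For a correlation matrix
$\Sigma$, that is, a positive semidefinite matrix with unit diagonal, define
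\[
\mu(\Sigma)=\Big(\sum_{(I,J)}\det(\Sigma_{I,J})^2\Big)^{1/(2m+2)},
\qquad
T(\Sigma)=\Big(\sum_{|A|=2m+2}d_2(\Sigma_{A,A})^2\Big)^{1/(2m+2)} .
\]
The first sum is over all ordered pairs of disjoint index sets of size
$m+1$.  For $m=0$ it would be the sum of squared correlations, and for $m=1$
it is the sum of squared tetrads.

\begin{theorem}
  \label{thm:small}
  Every correlation matrix $\Sigma$ of size $p\ge2m+2$ satisfies
  \[
  d_2(\Sigma)\le\sqrt{2m}\,\big(64+5\mu(\Sigma)\big)
  \le\sqrt{2m}\,\big(64+14\,T(\Sigma)\big).
  \]
\end{theorem}

For $m\ge3$, both terms of this bound are optimal up to absolute constants.
Our last result covers all submatrix sizes.  Let $\rho_m(k)$ be the supremum
of $d_2(\Sigma)$ over all positive definite correlation matrices $\Sigma$, of
any size, such that $\Sigma_{A,A}\in F_{|A|,m}$ whenever $|A|\le k$.  This is
the largest lack of fit that groups of $k$ variables can miss entirely.

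\begin{theorem}
  \label{thm:tradeoff}
  We have $\rho_m(k)=\infty$ for $k\le2m+1$ and $\rho_m(k)=0$ for $k\ge N$.
  There is an absolute constant $C$ such that, for $2m+2\le k<N$,
  \[
  \left\lfloor\frac{N-1}{k}\right\rfloor\;\le\;\rho_m(k)^2\;\le\;
  \Big(1+C\sqrt{m/k}\,\Big)\frac{m^2}{4k}.
  \]
\end{theorem}

The lower bound is at least $m^2/(8k)$.  So $\rho_m(k)$ has order $m/\sqrt k$
throughout the intermediate range, and $\rho_m(k)\sim m/(2\sqrt k)$ when
$k/m\to\infty$ and $k/m^2\to0$.

These inequalities give power guarantees for tests based on small groups.
For instance, let an estimator satisfy
$\|\hat\Sigma-\Sigma\|_\infty\le\varepsilon$ with probability at least
$1-\alpha$, and reject the model if $d_\infty(\hat\Sigma_{A,A})>\varepsilon$
for some $A$ of size $N$.  This test has level $\alpha$.  By
\eqref{eq:pooled}, it has power at least $1-\alpha$ whenever
$d_\infty(\Sigma)>2C_m\varepsilon$.  No assumption on identifiability or on
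the strength of the factors is involved.

Section~\ref{sec:approach} proves stability for matrices of a fixed size, and
Section~\ref{sec:arbitrary} removes the dependence on the size.
Section~\ref{sec:correlation} treats correlation matrices.
Section~\ref{sec:conclusion} discusses related work and contains the examples
that prove all lower bounds and optimality claims.

\section{Approach to the problem and matrices of fixed size}
\label{sec:approach}

We write $[p]=\{1,\dots,p\}$ and $x_+=\max\{x,0\}$.  For a matrix $X$, the
submatrix with rows $A$ and columns $B$ is $X_{A,B}$, the submatrix of all
rows in $A$ is $X_A$, and the $i$th row is $X_i$.  We split a square matrix
into its diagonal and off-diagonal parts as $X=\diag(X)+\off(X)$.  The
spectral norm is $\|X\|_\op$, and $\preceq$ is the semidefinite order.  A
\emph{Gram matrix} is a matrix $\Phi=(\phi_{ij})$ with
$\phi_{ij}=\langle\gamma_i,\gamma_j\rangle$ for vectors $\gamma_i\in\RRR^m$.
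Adding to $\Phi$ the diagonal matrix with entries $(\sigma_{ii}-\phi_{ii})_+$
shows that
\begin{equation}
  \label{eq:gram}
  d_q(\Sigma)\le\|\off(\Sigma-\Phi)\|_q
  +\big\|\big((\phi_{ii}-\sigma_{ii})_+\big)_{i}\big\|_q .
\end{equation}
Likewise, $d_\infty(\Sigma)\le\varepsilon$ if and only if some Gram matrix
satisfies
\begin{equation}
  \label{eq:fit}
  |\phi_{ij}-\sigma_{ij}|\le\varepsilon\quad(i\ne j),
  \qquad \phi_{ii}\le\sigma_{ii}+\varepsilon .
\end{equation}

Our plan is to fit one well-chosen submatrix and to extend the fit linearly.
The obstacle is that the diagonal of $\Phi$ is not determined by $\Sigma$.
As in \citet{ar} and \citet[Lemma~2]{dx}, a nonsingular off-diagonal block
suggests a value for each of the other diagonal entries.  A fit may deviate
from these values, but only in a few places.  We therefore peel off several
disjoint sets of rows, called layers, each spanning all rows that remain.
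One layer is then free of deviations, and we extend from that layer.  Peeling
is used in a similar way to cope with outliers in the coresets of
\citet{ahy}.  To keep coefficients bounded we choose submatrices of maximal
volume, as in \citet{gt}.

In the rest of this section $p$ is fixed, and all numbers and matrices are
sequences indexed by a suppressed parameter $n\to\infty$.  The symbol $O(1)$
denotes a bounded sequence.  We pass to subsequences without comment,
finitely many times, so that every scalar sequence under discussion has a
limit in $[-\infty,\infty]$ and every selected index set is independent of
$n$.

The \emph{coarse rank} $\crk(X)$ is the number of singular values of $X$ that
tend to infinity.  It is unchanged when a bounded matrix is added, and it is
additive over the blocks of a block diagonal matrix.  It does not increase
under multiplication by bounded matrices, and in particular under passage to
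submatrices.

\begin{lemma}
  \label{lem:coarse}
  Let $\crk(X)=r$.
  \begin{itemize}
  \item[(i)] There are a set $L$ of $r$ rows and a bounded matrix $W$ with
    $X=WX_L+O(1)$.
  \item[(ii)] For every $s\le r$, some $s\times s$ submatrix of $X$ has
    coarse rank $s$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Truncating the singular value decomposition gives $X=X'+O(1)$ with $X'$ of
  rank $r$.  Take $r$ independent columns of $X'$, and let $L$ be a set of
  $r$ rows on which their determinant is largest in absolute value.  By
  Cramer's rule, $X'=WX'_L$ with $\|W\|_\infty\le1$.  This proves (i).  It
  follows that all $r$ singular values of $X_L$ tend to infinity, so any $s$
  rows of $X_L$ form a matrix of coarse rank $s$.  Applying (i) to the
  transpose of this matrix gives (ii).
\end{proof}

Given a sequence $\Sigma$ of symmetric $p\times p$ matrices, a \emph{fit on
$A$} is a sequence of Gram matrices indexed by $A$ that satisfies
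\eqref{eq:fit} on $A$ with $\varepsilon=O(1)$.  The next lemma supplies the
suggested diagonal values and counts the deviations.

\begin{lemma}
  \label{lem:structure}
  Suppose there is a fit on every set of at most $2m+2$ indices.  Then there
  are disjoint sets $I,J$ of a common size $r\le m$, with $\Sigma_{I,J}$
  nonsingular, for which the following holds.  Let $R=[p]\setminus(I\cup J)$
  and
  \[
  z_i=\Sigma_{i,J}\Sigma_{I,J}^{-1}\Sigma_{I,i},\qquad i\in R,
  \]
  where $z_i=0$ if $r=0$.  Let $Y=(y_{ij})$ be the $R\times[p]$ matrix
  obtained from $\Sigma_R$ by replacing each $\sigma_{ii}$ by $z_i$.  Then:
  \begin{itemize}
  \item[(i)] $\crk(Y)\le r$;
  \item[(ii)] if $\Phi$ is a fit on a set $A\supseteq I\cup J$, then
    $\phi_{ii}-z_i$ is unbounded for at most $m-r$ indices $i\in A\cap R$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Let $r$ be the largest coarse rank of a submatrix of $\Sigma$ whose row
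  and column sets are disjoint.  If $r>m$, then Lemma~\ref{lem:coarse}(ii)
  gives such a submatrix of size $(m+1)\times(m+1)$ and coarse rank $m+1$.
  This is impossible, because there is a fit on its $2m+2$ indices.  So
  $r\le m$.

  Among the pairs of disjoint $r$-sets with $\crk(\Sigma_{I,J})=r$, choose
  one that maximizes $|\det\Sigma_{I,J}|$.  Let $I'$ maximize
  $|\det\Sigma_{I',J}|$ among all $r$-subsets of $[p]\setminus J$.  By
  Cramer's rule, $\Sigma_{I,J}=W\Sigma_{I',J}$ with $W$ bounded, and hence
  $\crk(\Sigma_{I',J})=r$.  By the choice of $(I,J)$, the set $I$ is
  therefore also a maximizer among all $r$-subsets of $[p]\setminus J$.  The
  same argument applies to columns.  Using Cramer's rule again, we see that
  \[
  P=\Sigma_{R,J}\Sigma_{I,J}^{-1}\qquad\text{and}\qquad
  Q=\Sigma_{I,J}^{-1}\Sigma_{I,R}
  \]
  have entries of absolute value at most $1$.  Put
  $Z=(z_{ij})=\Sigma_{R,J}Q$, so that $z_{ii}=z_i$.  For $S,S'\subseteq R$
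  and any $S\times S'$ matrix $X$, block elimination with multipliers taken
  from $P$ and $Q$ gives
  \begin{equation}
    \label{eq:schur}
    \crk\begin{pmatrix}\Sigma_{I,J}&\Sigma_{I,S'}\\
      \Sigma_{S,J}&X\end{pmatrix}=r+\crk(X-Z_{S,S'}),
  \end{equation}
  since the elimination matrices and their inverses are bounded.

  Take $S=\{i\}$, $S'=\{j\}$ and $X=\sigma_{ij}$ with $i\ne j$.  The
  maximality of $r$ yields $\sigma_{ij}=z_{ij}+O(1)$.  Thus
  $Y_{R,R}=\Sigma_{R,J}Q+O(1)$.  Up to a bounded error, $Y$ is then the
  product of $\Sigma_{R,I\cup J}$ and a bounded matrix.  Since
  $\crk(\Sigma_{R,I\cup J})\le r$, we obtain (i).

  For (ii), let $S=S'$ be the set of indices in question and $X=\Phi_{S,S}$.
  The left side of \eqref{eq:schur} equals
  $\crk(\Phi_{I\cup S,J\cup S})\le m$.  The matrix $X-Z_{S,S}$ has unbounded
  diagonal entries and bounded off-diagonal entries, so the right side equals
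  $r+|S|$.
\end{proof}

We can now prove stability with a constant that may depend on $p$.

\begin{theorem}[fixed $p$]
  \label{thm:fixed}
  For all $p$ and $m$ there is a constant $c(p,m)$ such that every symmetric
  $p\times p$ matrix satisfies
  $d_\infty(\Sigma)\le c(p,m)\max_{|A|\le N}d_\infty(\Sigma_{A,A})$.
\end{theorem}

\begin{proof}
  Both sides are positively homogeneous in $\Sigma$.  If the claim fails,
  there is thus a sequence $\Sigma$ with $d_\infty(\Sigma)\to\infty$ that has
  a fit on every set of at most $N$ indices.  We reach a contradiction by
  constructing a fit on $[p]$.  As $N\ge2m+2$, Lemma~\ref{lem:structure}
  applies.  If $r=0$, the off-diagonal entries of $\Sigma$ are bounded.  The
  diagonal entries are bounded below because singletons have fits, so
  $\Phi=0$ is a fit on $[p]$.  Assume from now on that $r\ge1$.

  Let $V=\{i\in R: z_i-\sigma_{ii}\to+\infty\}$.  For every fit on a set
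  containing $i\in V$, the difference $\phi_{ii}-z_i$ is unbounded.  It
  follows that $v=|V|\le m-r$.  Otherwise $I\cup J$ together with $m-r+1$
  elements of $V$, a set of at most $2m+1$ indices, would contradict
  Lemma~\ref{lem:structure}(ii).

  Put $s=m-r-v+1$.  For $u=1,\dots,s$, obtain a possibly empty layer $L_u$ by
  applying Lemma~\ref{lem:coarse}(i) to the rows of $Y$ indexed by
  $R\setminus(V\cup L_1\cup\dots\cup L_{u-1})$.  Each layer has at most $r$
  elements.  The set $A=I\cup J\cup V\cup L_1\cup\dots\cup L_s$ therefore
  satisfies
  \[
  |A|\le2r+v+r(m-r-v+1)\le r(m+3-r)\le N .
  \]
  Let $\Phi$ be a fit on $A$, given by vectors $\gamma_j$, $j\in A$.  At most
  $m-r-v=s-1$ indices $l$ in the layers have $\phi_{ll}-z_l$ unbounded.  So
  some layer $L$ contains no such index, and
  \[
  \langle\gamma_l,\gamma_j\rangle=y_{lj}+O(1)\qquad(l\in L,\ j\in A).
  \]
  For $i\notin A$ we have $Y_i=\sum_{l\in L}a_{il}Y_l+O(1)$ with bounded
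  coefficients, and we define $\gamma_i=\sum_{l\in L}a_{il}\gamma_l$.  Then
  \begin{equation}
    \label{eq:extend}
    \langle\gamma_i,\gamma_j\rangle
    =\sum_{l\in L}a_{il}\,y_{lj}+O(1)=y_{ij}+O(1)
  \end{equation}
  for $i\notin A$ and $j\in A$.  By the symmetry of $\Sigma$, this shows that
  $\langle\gamma_l,\gamma_j\rangle=y_{lj}+O(1)$ also for $l\in L$ and
  $j\notin A$.  Hence \eqref{eq:extend} holds for all $i\notin A$ and all
  $j\in[p]$.  Now $y_{ij}=\sigma_{ij}$ for $i\neq j$, and
  $y_{ii}=z_i\le\sigma_{ii}+O(1)$ because $i\notin V$.  So the vectors
  $\gamma_1,\dots,\gamma_p$ give a fit on $[p]$.
\end{proof}

\section{Matrices of arbitrary size}
\label{sec:arbitrary}

We return to individual matrices and assume $1\le q<\infty$.  When a fit is
extended from a layer, one error within the layer can spread to about $p^2$
entries.  To control this effect in the $\ell_q$ norm, we rescale the
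variables before applying Theorem~\ref{thm:fixed}.

We first need a crude approximation of low rank.  The averaging step in the
following proof is the one used for volume sampling and skeleton
approximation by \citet{drvw} and \citet{zo}, here restricted to
off-diagonal minors.

\begin{lemma}
  \label{lem:crude}
  Let $\Sigma$ be $(2m+2,\tau)$-consistent with $\tau\ne0$.  There are a set
  $B$ of at most $2m$ indices and a symmetric matrix $\Psi$ such that
  \[
  \rk(\Psi_{[p]\setminus B})\le2m\qquad\text{and}\qquad
  \|\off(\Sigma-\Psi)\|_q\le\eta:=2(m+1)^2\|\tau\|_q .
  \]
\end{lemma}

\begin{proof}
  Let $e_k$ be the $\ell_q$ norm of the array of minors $\det\Sigma_{I,J}$,
  where $I$ and $J$ run through the ordered $k$-tuples whose $2k$ entries are
  all distinct, and let $e_0=1$.  Put $n=m+1$.  For such $n$-tuples,
  consistency gives a matrix $E$, bounded entrywise in absolute value by
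  $\tau_{I,J}$, with $\det(\Sigma_{I,J}+E)=0$.  Expand this determinant
  according to the number $k$ of factors taken from $E$.  For each $k\ge1$
  there are $\binom nk^2k!\le n^{2k}/k!$ terms.  Up to sign, each is a
  product of $k$ entries of $E$ in distinct rows and columns and the
  complementary minor of $\Sigma_{I,J}$.  As a function of $(I,J)$, such a
  term has $\ell_q$ norm at most $\|\tau\|_q^k\,e_{n-k}$.  The triangle
  inequality gives
  \[
  e_n\le\sum_{k=1}^n\frac{(\eta/2)^k}{k!}\,e_{n-k}.
  \]
  If $e_{r+1}>\eta e_r$ for all $0\le r\le m$, then $e_n>0$ and
  $e_n\le e_n\sum_{k\ge1}2^{-k}/k!<e_n$, which is absurd.  So let $r\le m$ be
  minimal with $e_{r+1}\le\eta e_r$.  By minimality, $e_r>0$.

  For disjoint $r$-tuples with $\Sigma_{I,J}$ nonsingular, let $R$ be the set
  of the other indices and $Z=\Sigma_{R,J}\Sigma_{I,J}^{-1}\Sigma_{I,R}$.
  Bordering $\Sigma_{I,J}$ by a row $i\in R$ and a column
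  $j\in R\setminus\{i\}$ multiplies its determinant by $\sigma_{ij}-z_{ij}$.
  Summing over all these pairs $(I,J)$, we get
  \[
  \sum_{(I,J)}|\det\Sigma_{I,J}|^q\,\|\off(\Sigma_{R,R}-Z)\|_q^q
  \le e_{r+1}^q\le\eta^q\sum_{(I,J)}|\det\Sigma_{I,J}|^q .
  \]
  Hence some pair has $\|\off(\Sigma_{R,R}-Z)\|_q\le\eta$.  Let $B=I\cup J$,
  and obtain $\Psi$ from $\Sigma$ by replacing $\Sigma_{R,R}$ by
  $(Z+Z^\top)/2$.  The error bound is preserved because $\Sigma$ is
  symmetric.  All columns of $\Psi_R$ lie in the column space of
  $\Sigma_{R,B}$, which has dimension at most $2m$.
\end{proof}

The next lemma selects the layers and the scaling together.

\begin{lemma}
  \label{lem:weights}
  Let $H$ be a symmetric $p\times p$ matrix with positive entries and
  $\|H\|_q=1$.  Let $B\subseteq[p]$, let $X$ be a matrix of rank at most
  $\ell$ with rows indexed by $[p]\setminus B$, and let $s\ge1$.  There are
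  weights $w\in(0,1]^p$ and disjoint, possibly empty sets
  $L_1,\dots,L_s\subseteq[p]\setminus B$ of size at most $\ell$ such that,
  with $A=B\cup L_1\cup\dots\cup L_s$:
  \begin{itemize}
  \item[(i)] $H_{ii}\le w_i$ for $i\in A$, and $H_{ij}\le w_iw_j$ for
    distinct $i,j\in A$;
  \item[(ii)] $\|w\|_q\le2|A|+1$;
  \item[(iii)] for every $u\in[s]$ and $i\notin A$, one can write
    $X_i=\sum_{l\in L_u}a_{il}X_l$ with $|a_{il}|\le w_i/w_l$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Let $h_i=\|H_i\|_q\in(0,1]$.  Call a set of indices with weights
  \emph{admissible} if $h_i\le w_i\le1$ for each of its elements and
  $H_{ij}\le w_iw_j$ for any two distinct elements.  Since $H_{ij}\le h_j$,
  adding an index with weight $1$ preserves admissibility.  Start from $B$
  with all weights equal to $1$.

  In step $u$, let $U$ be the set of indices not yet chosen.  If $U$ is empty
  or $X_U=0$, put $L_u=\emptyset$.  Otherwise let the columns of $X^{(u)}$ be
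  a basis of the column space of $X_U$.  Keeping all earlier weights, choose
  a set $L_u\subseteq U$ of size $\rk(X_U)$ and weights on it so as to
  maximize
  \begin{equation}
    \label{eq:volume}
    \big|\det X^{(u)}_{L_u}\big|\Big/\prod_{l\in L_u}w_l ,
  \end{equation}
  subject to admissibility of $B\cup L_1\cup\dots\cup L_u$.  The maximum
  exists by compactness.  It is positive because weights equal to $1$ are
  allowed.  After $s$ steps we have (i).

  For $i\notin A$, let $w_i$ be the largest of the numbers $h_i$ and
  $H_{ij}/w_j$, $j\in A$.  Then $w_i\le1$, and $A\cup\{i\}$ is admissible.
  Moreover,
  \[
  \sum_{i\notin A}w_i^q\le\sum_i h_i^q+\sum_{j\in A}h_j^q/w_j^q\le1+|A|,
  \]
  which gives (ii).  Finally, the rows in $L_u$ span $X_i$.  Replacing
  $l\in L_u$ by $i$, with weight $w_i$, was a feasible choice in step $u$.
  By Cramer's rule it multiplies \eqref{eq:volume} by $|a_{il}|w_l/w_i$.  This
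  factor is at most $1$, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put $K=(6m+1)(m+1)$.  If $\Sigma$ is $(K,\tau)$-consistent, let $c=1$.  If
  it is only $(N,\tau)$-consistent, let $c\ge1$ be an upper bound for the
  constants $c(p',m)$, $p'\le K$, of Theorem~\ref{thm:fixed}.  We show that
  \begin{equation}
    \label{eq:goal}
    d_q(\Sigma)\le c\,(3m+3)^9\|\tau\|_q .
  \end{equation}
  By taking limits, we may assume that $q<\infty$ and that all entries of
  $\tau$ are positive.

  Take $B$ and $\Psi=(\psi_{ij})$ from Lemma~\ref{lem:crude}, and put
  $R=[p]\setminus B$.  Let $H_{ii}=\tau_{ii}$ and
  $H_{ij}=\max\{\tau_{ij},|\sigma_{ij}-\psi_{ij}|\}$ for $i\ne j$.  After
  multiplying $\Sigma$, $\tau$ and $\Psi$ by a common positive number, we have
  \begin{equation}
    \label{eq:normalize}
    1=\|H\|_q\le\big(2(m+1)^2+1\big)\|\tau\|_q .
  \end{equation}
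  Form $X$ by appending to $\Psi_R$ a column with entries
  $g_i=(\psi_{ii}-\sigma_{ii})_+$.  Apply Lemma~\ref{lem:weights} with
  $\ell=2m+1$ and $s=3m+1$.  Then $|A|\le2m+s\ell=K$ and
  $\|w\|_q\le2K+1\le\kappa:=12(m+1)^2$.

  \emph{Fitting on $A$.}  Define a matrix $\tilde\Sigma$ indexed by $A$ by
  \[
  \tilde\sigma_{ij}=\frac{\sigma_{ij}}{w_iw_j}\quad(i\ne j),\qquad
  \tilde\sigma_{ii}=\frac{\sigma_{ii}+\tau_{ii}}{w_i^2}.
  \]
  Dividing the entries of a Gram matrix by $w_iw_j$ gives a Gram matrix.  So
  if $\Sigma$ is $(k,\tau)$-consistent, then Lemma~\ref{lem:weights}(i) and
  \eqref{eq:fit} give $d_\infty(\tilde\Sigma_{A',A'})\le1$ for all
  $A'\subseteq A$ with $|A'|\le k$.  By the choice of $c$, it follows that
  $d_\infty(\tilde\Sigma)\le c$.  Undoing the scaling, we find a Gram matrix
  $\Phi$ of vectors $\gamma_i$, $i\in A$, with
  $|\phi_{ij}-\sigma_{ij}|\le cw_iw_j$ for $i\ne j$ and
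  $\phi_{ii}\le\sigma_{ii}+\tau_{ii}+cw_i^2$.  Another use of
  Lemma~\ref{lem:weights}(i) yields, on $A$,
  \begin{equation}
    \label{eq:onA}
    |\phi_{ij}-\psi_{ij}|\le2c\,w_iw_j\quad(i\ne j),\qquad
    \phi_{ii}\le\sigma_{ii}+2c\,w_i .
  \end{equation}

  \emph{Finding a good layer.}  Put $\beta=6mc$.  The matrix with entries
  $(\phi_{ij}-\psi_{ij})/(w_iw_j)$, $i,j\in A\cap R$, has rank at most $3m$.
  Its off-diagonal entries are at most $2c$ in absolute value.  If $3m+1$ of
  its diagonal entries exceeded $\beta$ in absolute value, the corresponding
  principal submatrix would be strictly diagonally dominant and hence
  nonsingular.  As there are $3m+1$ layers, some layer $L$ therefore
  satisfies
  \begin{equation}
    \label{eq:good}
    |\phi_{lj}-\psi_{lj}|\le\beta w_lw_j\qquad(l\in L,\ j\in A),
  \end{equation}
  including the case $j=l$.

  \emph{Extending the fit.}  For $i\notin A$ put
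  $\gamma_i=\sum_{l\in L}a_{il}\gamma_l$, with the coefficients from
  Lemma~\ref{lem:weights}(iii), and extend $\Phi$ accordingly.  Then
  \[
  \phi_{ij}-\psi_{ij}=\sum_{l\in L}a_{il}(\phi_{lj}-\psi_{lj})
  \qquad(i\notin A,\ j\in[p]).
  \]
  For $j\in A$, this is at most $\ell\beta w_iw_j$ in absolute value by
  \eqref{eq:good}.  By symmetry we may insert this bound on the right side
  when $j\notin A$.  Together with \eqref{eq:onA}, we obtain
  \[
  |\phi_{ij}-\psi_{ij}|\le\ell^2\beta w_iw_j
  \qquad\text{if } i\ne j \text{ or } i=j\notin A .
  \]
  By \eqref{eq:onA} and \eqref{eq:good}, $g_l\le2\beta w_l$ for $l\in L$.  For
  $i\notin A$, the last column of $X$ then gives
  $g_i=\sum_l a_{il}g_l\le2\ell\beta w_i$, and so
  \[
  (\phi_{ii}-\sigma_{ii})_+\le\ell^2\beta w_i^2+g_i\le2\ell^2\beta w_i .
  \]
  By \eqref{eq:onA}, the bound $2\ell^2\beta w_i$ also holds for $i\in A$.
  Now \eqref{eq:gram} gives
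  \[
  d_q(\Sigma)\le1+\ell^2\beta(\kappa^2+2\kappa)\le2\ell^2\beta\kappa^2
  \le6912\,c\,m(m+1)^6 .
  \]
  By \eqref{eq:normalize}, this is at most $13824\,c\,(m+1)^9\|\tau\|_q$,
  which implies \eqref{eq:goal}.  The size $N-1$ is ruled out in
  Example~\ref{ex:hidden}.
\end{proof}

\section{Correlation matrices and smaller submatrices}
\label{sec:correlation}

So far we have not used that a covariance matrix is positive semidefinite.
This property allows us to bound eigenvalues in terms of off-diagonal minors.
We need the following form of the theorem of \citet{mss}, due to
\citet[Corollary~1.6]{kls}: for any real vectors $x_1,\dots,x_p$ there are
signs $s_i\in\{-1,1\}$ with
\begin{equation}
  \label{eq:kls}
  \Big\|\sum_i s_ix_ix_i^\top\Big\|_\op
  \le4\,\Big\|\sum_i(x_ix_i^\top)^2\Big\|_\op^{1/2}.
\end{equation}

\begin{lemma}
  \label{lem:eigen}
  The $(m+1)$st largest eigenvalue $\lambda$ of a correlation matrix $\Sigma$
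  of size $p\ge2m+2$ satisfies $\lambda\le64+4\mu(\Sigma)$.
\end{lemma}

\begin{proof}
  We may assume $\lambda>64$, so that $\delta=4/\sqrt\lambda<1/2$.  Write
  $\Sigma=U\Lambda U^\top+E$, where the columns of $U$ are orthonormal
  eigenvectors for the $m+1$ largest eigenvalues.  Thus
  $\Lambda\succeq\lambda\,\Id$, $0\preceq E\preceq\lambda\,\Id$ and $EU=0$.
  The matrix $G=UU^\top+E/\lambda$ satisfies $G\preceq\Id$ and
  $G\preceq\Sigma/\lambda$.  So the columns $x_i$ of $G^{1/2}$ have squared
  length at most $1/\lambda$, and
  $\sum_i(x_ix_i^\top)^2\preceq\Id/\lambda$.  By \eqref{eq:kls} there is a
  diagonal sign matrix $S$ with $\|G^{1/2}SG^{1/2}\|_\op\le\delta$.  Since
  $G^{1/2}U=U$ and $E\preceq\lambda G$, we get
  \[
  \|U^\top SU\|_\op\le\delta\qquad\text{and}\qquad
  \|U^\top SESU\|_\op\le\lambda\delta^2 .
  \]

  Let $P$ and $Q$ be the sets of indices with positive and negative sign.
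  The matrices $M_P=(U_P)^\top U_P$ and $M_Q=(U_Q)^\top U_Q$ equal
  $(\Id\pm U^\top SU)/2$, so their eigenvalues are at least $(1-\delta)/2$.
  From $EU=0$ we obtain
  \[
  (U_P)^\top E_{P,Q}U_Q=\tfrac14U^\top(\Id+S)E(\Id-S)U
  =-\tfrac14U^\top SESU,
  \]
  and therefore
  \[
  (U_PM_P^{-1})^\top\,\Sigma_{P,Q}\,(U_QM_Q^{-1})
  =\Lambda-\tfrac14M_P^{-1}U^\top SESU\,M_Q^{-1}.
  \]
  All $m+1$ singular values of the right side are at least
  $\lambda-\lambda\delta^2/(1-\delta)^2=\lambda(1-2\delta)/(1-\delta)^2$.
  Each of the two outer factors on the left has squared spectral norm at most
  $2/(1-\delta)$.  So the $(m+1)$st singular value of $\Sigma_{P,Q}$ is at
  least
  \[
  \frac{\lambda(1-2\delta)}{2(1-\delta)}\ge\frac{\lambda-8\sqrt\lambda}{2}
  \ge\frac\lambda4-16 .
  \]
  By the Cauchy--Binet formula, the sum of the squared minors of order $m+1$
  of $\Sigma_{P,Q}$ is the $(m+1)$st elementary symmetric function of its
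  squared singular values.  Hence the $(m+1)$st singular value is at most
  $\mu(\Sigma)$, and the lemma follows.
\end{proof}

The fit in Theorem~\ref{thm:small} can now be obtained from the leading
principal components.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
  Write $\mu=\mu(\Sigma)$ and let $\lambda$ be as in Lemma~\ref{lem:eigen}.
  Let $\Phi$ be the part of the spectral decomposition of $\Sigma$ that
  belongs to the $m$ largest eigenvalues, and put $E=\Sigma-\Phi$.  Then
  $0\preceq E\preceq\lambda\,\Id$ and $\Phi+\diag(E)\in\Fbar_{p,m}$.  Assign
  each index to $P$ or $Q$ by an independent fair coin.  Then
  \[
  d_2(\Sigma)^2\le\|\off(E)\|_2^2=4\,\mathbb{E}\,\|E_{P,Q}\|_2^2 .
  \]
  Let $y_1\ge y_2\ge\cdots$ be the squared singular values of $\Sigma_{P,Q}$,
  padded with zeros, and let $\theta=\sum_{j>m}y_j$.  The matrix
  $E_{P,Q}=\Sigma_{P,Q}-\Phi_{P,Q}$ is within Frobenius distance
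  $\sqrt\theta$ of a matrix of rank at most $2m$.  As a submatrix of
  $E-(\lambda/2)\Id$, it has spectral norm at most $\lambda/2$.  The
  Eckart--Young theorem thus gives
  \[
  \|E_{P,Q}\|_2^2\le2m(\lambda/2)^2+\theta .
  \]
  After any $m$ or fewer of the $y_j$ are removed, the others sum to at least
  $\theta$.  By Cauchy--Binet,
  \[
  \theta^{m+1}\le\sum_{j_0,\dots,j_m\text{ distinct}}y_{j_0}\cdots y_{j_m}
  =(m+1)!\sum_{\substack{I\subseteq P,\ J\subseteq Q\\|I|=|J|=m+1}}
  \det(\Sigma_{I,J})^2 .
  \]
  The right side has expectation $(m+1)!\,(\mu^2/4)^{m+1}$, so Jensen's
  inequality yields $\mathbb{E}\,\theta\le(m+1)\mu^2/4$.  Altogether,
  \[
  d_2(\Sigma)^2\le2m\lambda^2+(m+1)\mu^2\le2m(\lambda+\mu)^2,
  \]
  and Lemma~\ref{lem:eigen} gives the first inequality of the theorem.

  For the second, let $A=I\cup J$ with $I,J$ disjoint of size $m+1$.  The
  smallest singular value of $\Sigma_{I,J}$ is at most
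  $d_2(\Sigma_{A,A})/\sqrt2$.  Since the entries of $\Sigma$ are inner
  products of unit vectors, $\Sigma_{I,J}$ is a product of two matrices of
  Frobenius norm $\sqrt{m+1}$.  Its singular values therefore sum to at most
  $m+1$, and the product of the $m$ largest is at most $(1+1/m)^m<e$.  Hence
  $\det(\Sigma_{I,J})^2\le e^2d_2(\Sigma_{A,A})^2/2$.  Each $A$ arises from
  $\binom{2m+2}{m+1}\le4^{m+1}/2$ pairs, so
  \[
  \mu^{2m+2}\le4^me^2\,T(\Sigma)^{2m+2}\le\big(e\,T(\Sigma)\big)^{2m+2}.
  \]
  It remains to note that $5e<14$.
\end{proof}

For sizes between $2m+2$ and $N$ we return to the layers of
Section~\ref{sec:approach}.  There may now be too few of them for one to be
free of deviations.  However, each deviation in the chosen layer costs only a
bounded amount of squared distance.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
  Theorem~\ref{thm:main} gives $\rho_m(k)=0$ for $k\ge N$.  The lower bounds
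  are proved in Examples~\ref{ex:blocks} and~\ref{ex:hidden}.  For the upper
  bound, let $\Sigma$ be as in the definition of $\rho_m(k)$, where we may
  assume $p>k\ge2m+2$.  Then $\mu(\Sigma)=0$.  If $k<9m$, the bound
  $d_2(\Sigma)^2\le2\cdot64^2m$ from Theorem~\ref{thm:small} suffices.  So
  let $k\ge9m$.

  Apply Lemma~\ref{lem:structure} to the sequence $n\Sigma$ and divide by
  $n$.  We obtain $I,J,R$, $r\le m$, numbers $z_i$ and a matrix $Y$ of
  ordinary rank at most $r$.  Moreover, for any representation
  $\Sigma_{A,A}=\Delta+\Phi$ in $F_{|A|,m}$ with $A\supseteq I\cup J$, the
  sequence $n\Phi$ is a fit.  Hence $\phi_{ii}\ne z_i$ for at most $m-r$
  indices $i\in A\cap R$.  If $r=0$, then $\Sigma$ is diagonal, so assume
  $r\ge1$.  Every representation has $\phi_{ii}\in[0,1]$.  As in the proof of
  Theorem~\ref{thm:fixed}, it follows that $V=\{i\in R:z_i\notin[0,1]\}$ has
  at most $m-r$ elements.

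  Put $s=\lfloor(k-2m)/r\rfloor$, so that $s\ge(k-3m)/r\ge2k/(3m)\ge6$.  For
  $u=1,\dots,s$, let $L_u$ index a basis among the rows of $Y$ in
  $R\setminus(V\cup L_1\cup\dots\cup L_{u-1})$.  The set
  $A=I\cup J\cup V\cup L_1\cup\dots\cup L_s$ has at most $m+r+rs\le k$
  elements, so we can fix a representation $\Sigma_{A,A}=\Delta+\Phi$.  Let
  $\pi_u$ and $\nu_u$ be the numbers of indices $l\in L_u$ for which the
  deviation $\xi_l=\phi_{ll}-z_l$ is positive and negative, respectively.
  Then $\sum_u\pi_u\le m-r$.  We claim that, for every $u$,
  \begin{equation}
    \label{eq:claims}
    d_2(\Sigma)^2\le\pi_u+64^2\nu_u
    \qquad\text{and}\qquad \sum_{u'>u}\nu_{u'}\le\pi_u .
  \end{equation}

  For the first claim, obtain $\Phi'$ from $\Phi$ by replacing $\phi_{ll}$ by
  $z_l$ for all $l\in L_u$.  Let $W$ be the $[p]\times A$ matrix with
  $W_A=\Id$ whose row $i\notin A$ holds the coefficients in
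  $Y_i=\sum_{l\in L_u}a_{il}Y_l$, padded with zeros.  Put
  $\Psi=W\Phi'W^\top$.  The computation in \eqref{eq:extend}, now without
  error terms, gives $\off(\Psi)=\off(\Sigma)$ and $\psi_{ii}=z_i$ for
  $i\notin A$.  All diagonal entries of $\Psi$ lie in $[0,1]$, so
  $\Sigma-\Psi$ is diagonal and $0\preceq\Sigma-\Psi\preceq\Id$.  In
  particular $-\Id\preceq\Psi\preceq\Sigma$.  By construction, $\Psi$ is a
  positive semidefinite matrix of rank at most $m+\nu_u$ minus one of rank at
  most $\pi_u$.  It thus has at most $\pi_u$ negative eigenvalues, each at
  least $-1$.  It has at most $\nu_u$ positive eigenvalues beyond the $m$
  largest, each at most $64$ by Lemma~\ref{lem:eigen}.  Deleting these two
  groups from the spectral decomposition of $\Psi$ and adding $\Sigma-\Psi$
  gives a point of $\Fbar_{p,m}$ within the claimed distance.

  For the second claim, let $D$ be the set of indices with negative deviation
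  in the layers after $L_u$, and suppose $|D|>\pi_u$.  The rows $Y_l$,
  $l\in D$, are spanned by the rows in $L_u$.  So the vectors $x$ indexed by
  $D'=D\cup L_u$ with $x^\top Y_{D'}=0$ form a space of dimension $|D|$, and
  every nonzero such vector is nonzero on $D$.  Choose one that vanishes at
  the $\pi_u$ indices of $L_u$ with positive deviation.  Then
  \[
  x^\top\Phi_{D',D'}\,x=x^\top Y_{D',D'}\,x+\sum_{l\in D'}\xi_lx_l^2<0,
  \]
  although $\Phi$ is positive semidefinite.  This proves \eqref{eq:claims}.

  Let $h=\lceil\sqrt s\,\rceil\le s/2$.  Some $u\le h$ has
  $\pi_u\le(m-r)/h$, so the second claim gives
  $\sum_{u'>h}\nu_{u'}\le(m-r)/h$.  Averaging the first claim over the last
  $s-h$ layers, we find
  \[
  d_2(\Sigma)^2\le\frac{m-r}{s-h}\Big(1+\frac{64^2}{h}\Big)
  \le\frac{r(m-r)}{k-3m}\Big(1+\frac{2h}{s}\Big)\Big(1+\frac{64^2}{h}\Big).
  \]
  Here $r(m-r)\le m^2/4$.  Each of $m/k$, $h/s$ and $1/h$ is at most an
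  absolute constant times $\sqrt{m/k}$, and the upper bound follows.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:main} turns the finiteness property of \citet{dx} into an
inequality between local and global lack of fit, valid for any number of
factors and uniformly in the number of variables.  Other finiteness results
concern the equations of the model.  \citet{draisma} proved that membership
in the Zariski closure of $F_{p,m}$ is decided by principal submatrices of
some bounded size, and \citet{bd} determined the ideal of the two-factor
model.  Neither result addresses inequalities or distances.  Tests based on
many tetrads were studied by \citet{ld}.  Theorem~\ref{thm:small} bounds how
far from the model a correlation matrix can be when such minors are small.

Two questions remain open.  Our constant $C_m$ for the size $N$ comes from a
compactness argument, and we do not know whether it can be taken polynomial
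in $m$, as it can for the size $(6m+1)(m+1)$.  We have also not derived null
distributions for the sample versions of $\mu$ and $T$.  We close with the
two examples on which our optimality claims rest.

\begin{example}
  \label{ex:blocks}
  Let $\Sigma$ be a block diagonal correlation matrix with $\ell>m$ blocks of
  even size $n$ and all correlations within a block equal to $1/2$.  Split
  every block evenly between $P$ and $Q$.  Then $\Sigma_{P,Q}$ has $\ell$
  singular values equal to $n/4$, whereas $\Omega_{P,Q}$ has rank at most $m$
  for $\Omega\in\Fbar_{\ell n,m}$.  Hence
  \[
  d_2(\Sigma)\ge\sqrt{2(\ell-m)}\;n/4 .
  \]

  Let $\ell=m+1$.  A set of at most $2m+1$ indices meets some block at most
  once, and its submatrix is represented by one factor for each of the other
  $m$ blocks.  Letting $n\to\infty$ shows that $\rho_m(k)=\infty$ for
  $k\le2m+1$.

  Let $\ell=2m+2$.  Comparing each submatrix with the identity gives
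  \[
  T(\Sigma)^\ell\le\binom{\ell n}{\ell}(\ell/2)^2\le(en)^\ell(\ell/2)^2
  \le(4n)^\ell .
  \]
  So $d_2(\Sigma)\ge\sqrt{2m}\,T(\Sigma)/16$, and $d_2(\Sigma)\to\infty$ as
  $n\to\infty$.  The second term in Theorem~\ref{thm:small} is therefore
  optimal up to an absolute constant, and the exponent $1/(2m+2)$ in the
  definitions of $T$ and $\mu$ cannot be lowered.
\end{example}

\begin{example}
  \label{ex:hidden}
  Let $r=\lfloor(m+3)/2\rfloor$ and $s=m+3-r$, so that $r,s\ge2$ and $rs=N$.
  We show that
  \begin{equation}
    \label{eq:lower}
    \rho_m(k)^2\ge b\qquad\text{for all integers } b \text{ with }
    1\le b<r \text{ and } bk<N .
  \end{equation}
  With $b=1$ and $k=N-1$, this shows that Theorem~\ref{thm:main} fails for
  the size $N-1$, even when $\tau=0$.  For $2m+2\le k<N$ we have $k\ge s$, so
  $b=\lfloor(N-1)/k\rfloor$ is allowed and gives the lower bound in
  Theorem~\ref{thm:tradeoff}.  In particular $\rho_m(2m+2)^2\ge m/16$ for
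  $m\ge3$, so the first term in Theorem~\ref{thm:small} has the right order.

  Let $\Pi$ be the orthogonal projection of $\RRR^r$ onto the
  $b$-dimensional space of vectors $(f(1),\dots,f(r))$, where $f$ is a
  polynomial of degree less than $b$.  No nonzero vector in this space has
  $b$ zero coordinates.  Fix $\theta\in(0,1)$.  For sufficiently large
  $\kappa$, all principal submatrices of size $r-b$ of
  \[
  M=\kappa(\Id-\Pi)-\theta\,\Pi
  \]
  are therefore positive definite.  Divide $p=rn$ indices into $r$ classes of
  size $n$, and let $c(i)$ be the class of $i$.  Define $\sigma_{ii}=1$ and
  $\sigma_{ij}=M_{c(i)c(j)}/n$ for $i\ne j$.  If the columns of $U$ are the
  indicator vectors of the classes divided by $\sqrt n$, then
  $U^\top U=\Id$ and $\Sigma=\Id+\off(UMU^\top)$.  The diagonal entries of
  $UMU^\top$ are $O(1/n)$, so $\Sigma$ is positive definite for large $n$.

  \emph{All submatrices of size at most $k$ fit.}  Let $|A|\le k$.  Choose
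  $b$ classes that have the fewest elements in $A$, and call them rare.  The
  set $B\subseteq A$ of indices in rare classes has $|B|\le bk/r<s$.  The
  submatrix of $M$ on the other $r-b$ classes is positive definite.  So there
  are vectors $v_1,\dots,v_r\in\RRR^{r-b}$ with
  $\langle v_c,v_{c'}\rangle=M_{cc'}$ unless both $c$ and $c'$ are rare.
  Consider the $B\times B$ matrix with off-diagonal entries
  $M_{c(i)c(j)}-\langle v_{c(i)},v_{c(j)}\rangle$ and with a constant
  diagonal chosen so that its smallest eigenvalue is zero.  It has rank at
  most $s-2$, so its entries are the inner products of vectors
  $x_i\in\RRR^{s-2}$, $i\in B$.  Put $x_i=0$ for $i\in A\setminus B$.  The
  vectors
  \[
  \gamma_i=(v_{c(i)},x_i)/\sqrt n,\qquad i\in A,
  \]
  have $r-b+s-2\le m$ coordinates and reproduce the off-diagonal entries of
  $\Sigma_{A,A}$.  The construction depends only on how many elements of $A$
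  lie in each class, so their squared lengths are $O(1/n)$ uniformly in $A$.
  Thus $\Sigma_{A,A}\in F_{|A|,m}$ for all such $A$ once $n$ is large.

  \emph{The whole matrix does not fit.}  Let $\Delta+\Phi\in\Fbar_{p,m}$ be
  at Frobenius distance $D=d_2(\Sigma)$ from $\Sigma$.  We may assume that
  $D$ stays bounded as $n\to\infty$, since otherwise \eqref{eq:lower} is
  clear.  We have $\phi_{ii}\le1+D$ and $\|\off(\Phi)\|_2\le D+\|M\|_2$.  As
  $\Phi$ is positive semidefinite of rank at most $m$,
  \[
  (\tr\Phi)^2\le m\|\Phi\|_2^2\le m(1+D)\tr\Phi+m(D+\|M\|_2)^2 .
  \]
  So $\tr\Phi$ is bounded, and $U^\top\diag(\Phi)U=O(1/n)$.  It follows that
  \[
  D\ge\|U^\top\off(\Sigma-\Phi)U\|_2=\|M-U^\top\Phi U\|_2+O(1/n).
  \]
  The matrix $U^\top\Phi U$ is positive semidefinite, while $M$ has $b$
  eigenvalues equal to $-\theta$.  Hence $D\ge\theta\sqrt b-O(1/n)$.  Letting
  $n\to\infty$ and then $\theta\to1$ proves \eqref{eq:lower}.
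\end{example}

\end{document}
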